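# Improvement Is Enough: Leader-Follower Games with Policy Recommendation and No Response Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning in Stackelberg games usually assume that the follower obeys a known formula, such as the quantal response or one mirror step from a recommended policy. We show that policy recommendation makes such a formula unnecessary. We assume only that the follower removes a fraction $\rho>0$ of the recommendation's suboptimality under his entropy-regularized objective. He may do so in any way, including adversarially.

We consider episodic Markov games with finitely many follower actions, in which the follower's reward and the transitions belong to a known finite class $\mathcal F$. We give a recommendation rule whose total suboptimality is $\widetilde O(\rho^{-2}\log|\mathcal F|)$ for a fixed horizon, rationality parameter and action set, regardless of the number of episodes and of the leader's commitments. For finite rationality, this yields a transfer theorem: every high-probability guarantee against an exactly quantal follower holds against all $\rho$-improving followers, at an additive cost in $\log(1/\delta)$.

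In one-step $d$-dimensional linear games with fixed finite rationality and known $\rho$, we obtain absolute regret $\widetilde O(d\sqrt T/\rho)$ for arbitrary action spaces. Lower bounds in one-step games match both rates up to logarithms, when incentive violations are measured against the quantal response. We also show that knowing the possible quantal responses, without the transitions, is not enough.

## 1 Introduction

In a Stackelberg game, a leader commits to a policy and a follower reacts. A leader who cannot see the follower's reward must learn from his actions, so she needs an assumption that links the two. The usual assumption is that he solves his problem exactly, by a best response or a quantal response (Bai et al., 2021; Chen et al., 2023). In a Markov game, this asks him to solve a new planning problem whenever the commitment changes.

Anonymous (2026) proposed a different division of labor. The leader announces a commitment $\pi$ together with a recommendation $y$, and a computationally limited follower takes one mirror step from $y$. The recommendation is incentive compatible (IC) exactly when it is the quantal response to $\pi$. For matrix games, their algorithm PROM is stated to have absolute regret and IC violation $\widetilde O(d^2\sqrt T)$. It fits the follower's update by maximum likelihood, so the leader must know the update rule and its parameters. When the parameters are wrong, the bound acquires a term linear in $T$. Markov games, farsighted followers and continuous actions are left open.

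A mirror step is only one of many things a limited follower might do, and the leader can rarely know which he uses. We therefore ask: *can the leader reach the equilibrium if she knows only that the follower improves on what she recommends?* We call a follower $\rho$-improving if he removes a fraction $\rho$ of the recommendation's suboptimality. Such a follower need never play his quantal response, and he may choose the least informative improvement available.

We answer this question positively. The leader can run any learning algorithm designed for an exact quantal follower, while a separate rule chooses the recommendations. That rule keeps the follower so close to his quantal response that the algorithm's guarantees survive.

**Challenges** (1) *No likelihood*: the follower's actions have no specified distribution, so maximum likelihood is unavailable. (2) *Distribution shift*: the quality of a recommendation depends on the states that it visits, while the leader observes the states that the follower visits. (3) *Self-bounding noise*: a bound independent of $T$ requires the noise to shrink with the suboptimality, even when a nearly optimal recommendation is very poor on the follower's path.

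**Contributions** (1) *Bounded incentive violation*: for a finite model class containing the true game, the total suboptimality of our recommendations is at most $1+\epsilon$ times the follower's own, plus a term independent of $T$ (Theorem 6.1). This holds for every follower and includes perfect rationality. For a $\rho$-improving follower, the total is itself bounded (Corollary 6.2). (2) *Transfer*: for finite rationality and finitely many follower actions, guarantees for exact quantal followers extend to $\rho$-improving followers as a black box (Theorem 6.3). (3) *Linear games*: for one-step games with fixed finite rationality and known $\rho$, the absolute regret is $\widetilde O(d\sqrt T/\rho)$ (Theorem 6.5). This covers the follower of Anonymous (2026), with continuous actions and with only upper bounds on his parameters. (4) *Lower bounds*: we prove matching one-step lower bounds, and show that the transitions cannot be left out of the model class (Theorem 6.6).

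## 2 Related Work

Chen et al. (2023) learn quantal Stackelberg equilibria in Markov games with myopic or farsighted followers. Zhang (2026) obtains the minimax leading rate for myopic followers without knowing their rationality. Both assume exact quantal responses. Haghtalab et al. (2022) reduce learning against discounting agents to learning against approximate best responses. Maheshwari et al. (2023) allow an unknown follower algorithm, which they let converge while the commitment is held fixed. Here the follower starts from the recommendation, and the commitment may change in every episode.

Our improvement condition is the expected $\alpha$-informative feedback of coactive learning (Shivaswamy & Joachims, 2012), where the learner has no objective of her own and the original regret bound is $O(\sqrt T/\alpha)$. The results closest to Theorem 6.1 are the bounds of Sakaue et al. (2025) for online inverse linear optimization and of Joshi et al. (2025) for contextual bandits with a finite reward class. Both scale with the demonstrator's suboptimality, and **the one-step, unregularized case of Theorem 6.1 is essentially theirs**. Our theorem adds unknown stochastic transitions and entropy regularization. Regularization turns suboptimality into a KL divergence, which is what permits the transfer theorem.

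For MDPs, Syed & Schapire (2007) and Moulin et al. (2025) compete with an arbitrary demonstrator at square-root rates. Foster et al. (2024) obtain guarantees logarithmic in the size of a policy class containing the expert. Theorem 6.6(iii) shows that no analogous bound holds for improving followers.

Our weights use the Prod update (Cesa-Bianchi et al., 2007) with the learning-rate mixture of Squint (Koolen & van Erven, 2015). The backward construction follows Bagnell et al. (2003), and the analysis uses the performance difference identity (Kakade & Langford, 2002). Proposing a weighted center of the candidates appears in Emamjomeh-Zadeh & Kempe (2017). Theorem 6.3(a) is a change of measure in the style of approximate max-information (Dwork et al., 2015).

## 3 Preliminaries and Problem Formulation

### 3.1 Leader-follower Markov games

A game has finite state and action spaces $\mathcal S,\mathcal A,\mathcal B$, horizon $H$, an initial distribution, transitions $P_h(\cdot|s,a,b)$, and rewards $u_h,r_h:\mathcal S\times\mathcal A\times\mathcal B\to[0,1]$ for the leader and the follower. No upper bound below depends directly on $|\mathcal S|$ or $|\mathcal A|$.

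A commitment $\pi\in\Pi$ specifies $\pi_h(a|s)$, or $\pi_h(a|s,b)$ as in Chen et al. (2023). Averaging over $a$ gives the follower an MDP with rewards $r_h^\pi$ and transitions $P_h^\pi$. Episode $t$ proceeds as follows.

1. The leader announces $\pi_t$ and a Markov recommendation $y_t=(y_{t,h}(\cdot|s))_{h,s}$.
2. The follower plays a policy $\nu_t$. It may depend on the game, on the leader's algorithm and on the entire history. We write $\nu_{t,h}$ for the conditional law of his action at step $h$.
3. The leader observes the states, both players' actions, and her own rewards. These rewards lie in $[0,1]$ and have fixed conditional laws with means $u_h$. She never observes $r$.

We write $\mathbb P^{\pi,\nu}$ for the law of one episode's trajectory.

**Definition 3.1** (Linear game). A linear game has one state and $H=1$. Here $\mathcal A$ is any measurable space, $\Pi=\Delta(\mathcal A)$, and $(\mathcal B,\mu_0)$ is any probability space, with entropy $\mathcal H(p)=-\mathrm{KL}(p\|\mu_0)$. The rewards are $r=\langle\phi,\theta^*\rangle$ and $u=\langle\phi,\vartheta^*\rangle$ for a known feature map with $\|\phi(a,b)\|_2\le1$. Both parameters lie in
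$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le W,\ 0\le\langle\phi(a,b),\theta\rangle\le1\text{ for all }a,b\},\qquad W\ge1 .$$

### 3.2 Value functions and quantal response

Fix a rationality parameter $\eta\in(0,\infty]$, with $\eta^{-1}=0$ when $\eta=\infty$. For finite $\mathcal B$, let $\mathcal H$ be the Shannon entropy. For $q\in\mathbb R^{\mathcal B}$ and $p\in\Delta(\mathcal B)$, define
$$v(p;q)=\langle p,q\rangle+\eta^{-1}\mathcal H(p),\qquad \Phi(q)=\max_p v(p;q),\qquad \ell(p;q)=\Phi(q)-v(p;q).$$
Let $\mathrm{QR}(q)$ be a maximizer of $v(\cdot;q)$. For finite $\eta$, it is proportional to $e^{\eta q}$, and $\ell(p;q)=\eta^{-1}\mathrm{KL}(p\|\mathrm{QR}(q))$.

The follower is farsighted. Starting from $V_{H+1}=0$, his values under $y$ and his optimal values are
$$Q_h^{\pi,y}=r_h^\pi+P_h^\pi V_{h+1}^{\pi,y},\qquad V_h^{\pi,y}(s)=v\big(y_h(\cdot|s);Q_h^{\pi,y}(s,\cdot)\big),$$
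$$Q_h^{\pi,*}=r_h^\pi+P_h^\pi V_{h+1}^{\pi,*},\qquad V_h^{\pi,*}(s)=\Phi\big(Q_h^{\pi,*}(s,\cdot)\big).$$
The quantal response is $\mu_h^\pi(\cdot|s)=\mathrm{QR}(Q_h^{\pi,*}(s,\cdot))$. All Q-functions take values in $[0,B_Q]$, where
$$B_Q=1+(H-1)(1+\eta^{-1}\log|\mathcal B|),\qquad \kappa:=B_Q+\eta^{-1}.$$
When $H=1$, we have $B_Q=1$ for every action space.

Let $\mathrm{Gap}(\nu|\pi)$ be the optimal regularized return minus the regularized return of $\nu$. Telescoping $V^{\pi,*}$ along a trajectory gives
$$\mathrm{Gap}(\nu|\pi)=\mathbb E^{\pi,\nu}\sum_{h=1}^H\ell\big(\nu_h;Q_h^{\pi,*}(s_h,\cdot)\big)=\eta^{-1}\mathrm{KL}\big(\mathbb P^{\pi,\nu}\,\|\,\mathbb P^{\pi,\mu^\pi}\big),\tag{1}$$
where the last equality requires $\eta<\infty$.

**Model class** The leader knows a finite class $\mathcal F$ of candidate pairs $f=(r^f,P^f)$, with rewards in $[0,1]$. We call $\mathcal F$ *$\zeta$-accurate* if, for some $f\in\mathcal F$, every $Q_h^{\pi,y}$ computed in $f$ is uniformly within $\zeta$ of the true one. A class containing the true pair is $0$-accurate. Infinite classes are handled by taking a cover.

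An upper bound $\bar\eta<\infty$ can replace knowledge of $\eta$. Indeed, $(r,\eta)$ and $(\eta r/\bar\eta,\bar\eta)$ have the same quantal responses and proportional gaps, so it suffices that the class be accurate for the rescaled reward.

## 4 Improving Followers, Incentive Compatibility and Regret

### 4.1 Improving followers

Define the total suboptimality of the recommendations and of the responses by
$$G_T=\sum_{t\le T}\mathrm{Gap}(y_t|\pi_t),\qquad N_T=\sum_{t\le T}\mathrm{Gap}(\nu_t|\pi_t).$$
Thus $G_T$ is the most that any follower could have gained by disobeying, and $G_T-N_T$ is what this follower gained.

**Definition 4.1.** For $\rho\in(0,1]$, the follower is *$\rho$-improving* if $N_T\le(1-\rho)G_T$ almost surely.

It suffices that $\mathrm{Gap}(\nu_t|\pi_t)\le(1-\rho)\mathrm{Gap}(y_t|\pi_t)$ in each episode. The exact quantal follower is $\rho$-improving for every $\rho$. Some condition of this kind is necessary, since a follower who always obeys reveals nothing about $r$. The mirror step also satisfies the condition.

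**Proposition 4.2.** *Let $H=1$ and $\eta\le\bar\eta<\infty$. Suppose that at each state $y\propto e^{\bar\eta\bar q}$ for some $\bar q$ with values in $[0,1]$, and that $\nu$ maximizes $v(\nu;r^\pi)-\tau\,\mathrm{KL}(\nu\|y)$ for some $\tau\ge0$. Then $\mathrm{Gap}(\nu|\pi)\le(1-\rho)\mathrm{Gap}(y|\pi)$ with $\rho=e^{-2\bar\eta}/(1+\tau\eta)$.*

When $H=1$, all our recommendations have this form. The trust parameter $\tau$ may therefore change adversarially between episodes, provided it stays bounded.

### 4.2 Absolute regret and IC violation

Let $\eta<\infty$, and let $J(\pi,\nu)$ be the leader's expected return. The value of the quantal Stackelberg equilibrium is $J^*=\sup_{\pi\in\Pi} J(\pi,\mu^\pi)$. We use four measures:
$$\mathrm{Reg}^{\rm com}=\sum_t\big(J^*-J(\pi_t,\mu^{\pi_t})\big),\qquad \mathrm{Reg}^{\rm abs}=\sum_t|J^*-J(\pi_t,\nu_t)|,$$
$$\mathrm{Reg}^{\rm ICV}=\sum_t\mathrm{TV}(\mathbb P^{\pi_t,y_t},\mathbb P^{\pi_t,\nu_t}),\qquad \mathrm{Reg}^{\rm QR}=\sum_t\mathrm{TV}(\mathbb P^{\pi_t,y_t},\mathbb P^{\pi_t,\mu^{\pi_t}}).$$
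The first is the regret studied for exact followers, and the next two extend the measures of Anonymous (2026). We add the fourth because $\mathrm{Reg}^{\rm ICV}$ can be small merely because the follower hardly moves.

If $N_T\le G_T$, then (1), Pinsker's inequality and Cauchy–Schwarz give
$$\mathrm{Reg}^{\rm QR}\le\sqrt{\eta TG_T/2},\qquad \mathrm{Reg}^{\rm ICV}\le\sqrt{2\eta TG_T},\qquad \mathrm{Reg}^{\rm abs}\le\mathrm{Reg}^{\rm com}+H\sqrt{\eta TG_T/2}.\tag{2}$$

## 5 Methodology

### 5.1 Consensus recommendation

At each step $h$, the leader keeps a weight for each candidate model and each learning rate $\gamma_k=2^{-k}/(96H\kappa)$, $k\ge0$. She recommends the quantal response to a weighted average of the candidates' Q-functions. Each candidate evaluates the *recommended* continuation, rather than its own optimal one. A candidate gains weight when it rates the observed action, relative to the recommendation, more highly than the average does.

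**Algorithm 1** Consensus Recommendation

1. Set $w_h(f,k)=\big(|\mathcal F|(k+1)(k+2)\big)^{-1}$ for all $h,f,k$.
2. **For** $t=1,2,\dots$ **do**
3. &emsp;Receive a commitment $\pi=\pi_t$, and set $V_{H+1}^f=0$ for all $f$.
4. &emsp;**For** $h=H,\dots,1$, compute
$$Q_h^f=r_h^{f,\pi}+P_h^{f,\pi}V_{h+1}^f,\qquad \bar Q_h=\frac{\sum_{f,k}w_h(f,k)\gamma_kQ_h^f}{\sum_{f,k}w_h(f,k)\gamma_k},$$
$$y_h(\cdot|s)=\mathrm{QR}\big(\bar Q_h(s,\cdot)\big),\qquad V_h^f(s)=v\big(y_h(\cdot|s);Q_h^f(s,\cdot)\big).$$
5. &emsp;Announce $\pi$, recommend $y_t=y$, and observe $(s_h,b_h)_{h\le H}$.
6. &emsp;For all $h,f,k$, multiply $w_h(f,k)$ by $1+\gamma_kx_h^f$, where
$$x_h^f=(Q_h^f-\bar Q_h)(s_h,b_h)-\big\langle y_h(\cdot|s_h),(Q_h^f-\bar Q_h)(s_h,\cdot)\big\rangle .$$

The algorithm does not use $\rho$, $T$ or a confidence level.

### 5.2 Choosing commitments

**A black-box learner** Take any algorithm $\mathsf A$ that chooses commitments from observed trajectories. We use it in one of two modes. In *direct mode*, $\mathsf A$ receives every trajectory. In *block mode*, each of its commitments is played for $m$ episodes. It then receives one of those trajectories, chosen uniformly after the block ends.

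**Linear games** Here we choose commitments explicitly. Let $\mathcal F$ be a $1/T$-net of $\Theta$ of size at most $(3WT)^d$. Write $\mu_\theta^\pi$ for the quantal response under parameter $\theta$. Let $\widehat\vartheta_t$ be the ridge estimate of $\vartheta^*$ with design matrix $A_t=W^{-2}I+\sum_{i<t}\phi_i\phi_i^\top$, where $\phi_i=\phi(a_i,b_i)$. Define
$$\mathcal C_t=\Big\{\theta\in\Theta:\sum_{i<t}\mathrm{KL}(y_i\|\mu_\theta^{\pi_i})\le\beta\Big\},\qquad \mathcal D_t=\big\{\vartheta\in\Theta:\|\vartheta-\widehat\vartheta_t\|_{A_t}^2\le\beta'\big\}.$$
The set $\mathcal C_t$ is fitted to the leader's own past recommendations, which take the place of a likelihood. She chooses $(\pi_t,\theta_t,\vartheta_t)$ to maximize
$$\mathbb E_{\pi\otimes\mu_\theta^\pi}\langle\phi,\vartheta\rangle\quad\text{over }\Pi\times\mathcal C_t\times\mathcal D_t,\tag{3}$$
to within $1/T$. If either confidence set is empty, she chooses arbitrarily. The recommendation still comes from Algorithm 1, and not from the optimistic parameter $\theta_t$.

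## 6 Main Results

All proofs are in the appendices.

### 6.1 Bounded incentive violation

**Theorem 6.1** (Every follower). *Let $\eta\in(0,\infty]$ and let $\mathcal F$ be $\zeta$-accurate. Fix $T$ and $\epsilon,\delta\in(0,1]$. For any adaptively chosen commitments and any follower, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$G_T\le(1+\epsilon)N_T+\frac{768H^2\kappa}{\epsilon}\log\frac{H|\mathcal F|\log_2^2(8/\epsilon)}{\delta}+12H\zeta T .$$
*The same holds in linear games with $\eta<\infty$.*

The theorem needs no coverage, exploration or action-gap assumption. Taking $\zeta=0$ and $\epsilon=T^{-1/2}$ shows that, with finitely many actions, no follower gains more than $\widetilde O(\sqrt T)$ by disobeying.

**Corollary 6.2** (Improving followers). *Under the conditions of Theorem 6.1, if the follower is $\rho$-improving, then with probability at least $1-\delta$,*
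$$G_T\le\Gamma(\delta):=\frac{3072H^2\kappa}{\rho^2}\log\frac{H|\mathcal F|\log_2^2(16/\rho)}{\delta}+\frac{24H\zeta T}{\rho}.$$

When $\zeta=0$, this bound does not depend on $T$. Since $N_T\le G_T$, the follower's own total suboptimality is bounded as well. Thus a leader who does not know his reward makes him almost fully rational.

### 6.2 Transfer from exact quantal followers

**Theorem 6.3** (Transfer). *Let $\eta<\infty$, let $\mathcal B$ be finite, and let $\mathcal F$ be $\zeta$-accurate. Combine any learner $\mathsf A$ with Algorithm 1, and let the follower be $\rho$-improving.*

*(a) In direct mode, let $\mathbb P$ be the law of the $T$-episode interaction. Let $\mathbb P^\circ$ be its law when the follower instead plays $\mu^{\pi_t}$ in every episode. Put*
$$\Lambda=2\eta\Gamma(\delta)+\big(2+H^2(\eta+\log|\mathcal B|)\big)\log(1/\delta).$$
*There is an event $\mathcal W$ with $\mathbb P(\mathcal W)\ge1-2\delta$, on which $G_T\le\Gamma(\delta)$, such that*
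$$\mathbb P(E\cap\mathcal W)\le e^{\Lambda}\,\mathbb P^\circ(E)\qquad\text{for every event }E.$$

*(b) In block mode with $T=mn$, consider the view of $\mathsf A$, consisting of its random bits and the $n$ trajectories it receives. Its law is within total variation $\sqrt{\eta\Gamma(1/e)/(2m)}$ of its law in $n$ episodes with the exact quantal follower.*

**Corollary 6.4** (Regret transfer). *Assume the conditions of Theorem 6.3. Suppose that for every $p\in(0,1)$, the learner $\mathsf A$ with confidence parameter $p$ achieves $\mathrm{Reg}^{\rm com}\le R(T,\log(1/p))$ with probability at least $1-p$ against the exact quantal follower. Run it in direct mode with $p=\delta e^{-\Lambda}$. Then, with probability at least $1-3\delta$,*
$$\mathrm{Reg}^{\rm abs}\le R\big(T,\Lambda+\log(1/\delta)\big)+H\sqrt{\eta T\Gamma(\delta)/2},\qquad \mathrm{Reg}^{\rm ICV},\ \mathrm{Reg}^{\rm QR}\le\sqrt{2\eta T\Gamma(\delta)}.$$

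**The cost of not knowing the response rule** For $\zeta=0$, we have
$$\Lambda=\widetilde O\big(H^3(1+\eta+\log|\mathcal B|)\,\rho^{-2}\log(|\mathcal F|/\delta)\big).$$
A regret bound of order $\sqrt{T\log(|\mathcal F|/p)}$ therefore keeps its dependence on $T$ and $\log|\mathcal F|$. It loses a factor $\widetilde O(1/\rho)$ and a polynomial in $H$, $\eta$ and $\log|\mathcal B|$. The corollary applies, for example, to the online algorithm of Chen et al. (2023) for an undiscounted farsighted follower. Setting $p$ requires a lower bound on $\rho$.

**Equivalence of learnability** Part (b) also covers algorithms with no high-probability guarantee. If $\zeta=0$ and $n$ episodes suffice for a learning task against exact followers, then $n\lceil 50\eta\Gamma(1/e)\rceil$ episodes suffice against all $\rho$-improving followers. The failure probability grows by at most $1/10$. Conversely, the exact follower is $\rho$-improving. So the two sample complexities agree up to this factor and this change in confidence.

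### 6.3 Linear games

**Theorem 6.5.** *Consider a linear game with $\eta<\infty$ and a $\rho$-improving follower, with $\rho$ known. Use Algorithm 1 and the commitments (3), with*
$$\beta=\eta\Gamma(\delta),\qquad \beta'=\Big(1+\sqrt{d\log\big((1+TW^2)/\delta\big)}\Big)^2 .$$
*Let $\iota=\log(3WT/(\rho\delta))$. With probability at least $1-3\delta$,*
$$\mathrm{Reg}^{\rm abs}\le\frac{C_\eta\, d\,\iota\sqrt T}{\rho},\qquad \mathrm{Reg}^{\rm ICV},\ \mathrm{Reg}^{\rm QR}\le\frac{C_\eta\sqrt{d\iota T}}{\rho},\qquad G_T\le\frac{C_\eta\, d\,\iota}{\rho^2},$$
*where $C_\eta$ depends only on $\eta$.*

By Proposition 4.2, this theorem covers the follower of Anonymous (2026), given only upper bounds on $\eta$ and $\tau$. No term linear in $T$ appears. Those authors conjecture that an absolute regret guarantee may fail for continuous follower actions. Theorem 6.5 gives one for every probability space $(\mathcal B,\mu_0)$.

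### 6.4 Lower bounds

**Theorem 6.6.** *In each statement below, the follower satisfies the per-episode improvement inequality for every commitment and every recommendation.*

*(i) Let $H=\eta=1$, $\rho\in(0,1]$, $k\ge1$ and $T\ge k/\rho^2$. There is a class of $2^k$ games such that every leader has $\mathbb EG_T\ge k/(100\rho^2)$ in some game, against some $\rho$-improving follower.*

*(ii) Let $\eta=1$, $\rho\in(0,1]$, $d\ge3$ and $T\ge(d-2)^2/\rho^2$. There is a family of $d$-dimensional linear games with $W=2$ such that every leader has*
$$\mathbb E[\mathrm{Reg}^{\rm abs}+\mathrm{Reg}^{\rm QR}]\ge\mathbb E\,\mathrm{Reg}^{\rm com}\ge\frac{(d-2)\sqrt T}{20\rho}$$
*in some game, against some $\rho$-improving follower.*

*(iii) Let $H=2$ and $\eta=30$. For each $T\ge2$, there is a class of games with one commitment and only $4T$ distinct quantal responses such that every leader has $\mathbb EG_T\ge T/40$ in some game, against some $\frac12$-improving follower. Against the exact follower, $\mathbb EG_T=O(\log T)$ is achievable on this class.*

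Parts (i) and (ii) match Corollary 6.2 and Theorem 6.5 up to logarithms when $H=\eta=1$. Part (ii) concerns $\mathrm{Reg}^{\rm QR}$, and we do not claim it for $\mathrm{Reg}^{\rm ICV}$. Part (iii) shows that $|\mathcal F|$ cannot be replaced by the number of quantal responses. A follower who knows the transitions can improve by avoiding the states at which he would reveal his preferences.

## 7 Conclusion

A leader who recommends policies does not need to know how the follower processes them. Given a finite model class and finite rationality, any fixed fraction of improvement keeps the total incentive violation bounded and lets her reuse guarantees proved for exact quantal responses.

Several limitations remain. Algorithm 1 enumerates $\mathcal F$, so the results are statistical rather than computational. We have not shown that the dependence on $H$ is optimal. The constant $C_\eta$, and the value of $1/\rho$ in Proposition 4.2, are exponential in the rationality parameter. In long-horizon games, a follower who makes only local changes may have a very small $\rho$. Finally, the transfer theorem does not cover $\eta=\infty$, although Theorem 6.1 does.

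## A Auxiliary Facts and Proof of Proposition 4.2

Let $\psi(z)=e^z-1-z$. We use
$$\psi(z)\ge\frac{z^2}{2+|z|}\ \ (z\in\mathbb R),\qquad \psi(z)\ge\frac{z^2}2\ \ (z\ge0),\qquad \psi(z)\le z^2\ \ (z\le1).\tag{4}$$
For $z=-w<0$, the first inequality says that $(2+w)e^{-w}-2+w\ge0$. This function vanishes at $0$ and has derivative $1-(1+w)e^{-w}\ge0$. The remaining cases are standard.

For a bounded function $z$, let $p_u\propto p_0e^{uz}$. Taylor's formula for the log-partition function gives
$$\mathrm{KL}(p_s\|p_1)=\int_s^1(1-u)\,\mathrm{Var}_{p_u}(z)\,du,\qquad 0\le s\le1.\tag{5}$$

*Proof of Proposition 4.2.* Fix a state, and take $p_0=y$ and $z=\eta r^\pi-\bar\eta\bar q$. Then $p_1=\mu^\pi$, and $\nu=p_s$ with $s=1/(1+\tau\eta)$.

The oscillation of $z$ is at most $2\bar\eta$. The derivative of $\mathrm{Var}_{p_u}(z)$ is the third central moment, whose absolute value is at most $2\bar\eta\,\mathrm{Var}_{p_u}(z)$. Hence the variance changes by a factor of at most $e^{2\bar\eta}$ on $[0,1]$. By (5),
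$$\mathrm{KL}(p_0\|p_1)-\mathrm{KL}(p_s\|p_1)\ge e^{-2\bar\eta}(2s-s^2)\,\mathrm{KL}(p_0\|p_1).$$
Use $2s-s^2\ge s$ and average over the state. ∎

## B Proofs of Theorem 6.1 and Corollary 6.2

### B.1 A one-step inequality

**Lemma B.1.** *Let $q,\bar q$ take values in $[0,B_Q]$, let $y=\mathrm{QR}(\bar q)$, and put $x(b)=(q-\bar q)(b)-\langle y,q-\bar q\rangle$. For every distribution $\nu$,*
$$\mathbb E_\nu x=\ell(y;q)-\ell(\nu;q)+\ell(\nu;\bar q),\tag{6}$$
$$\mathbb E_\nu x^2\le6\kappa\big(\mathbb E_\nu x+2\ell(\nu;q)\big).\tag{7}$$

*Proof.* On the support of $\nu$, define
$$\alpha(b)=q(b)-\Phi(q)-\eta^{-1}\log\nu(b),$$
and define $\bar\alpha$ in the same way from $\bar q$. Then $\mathbb E_\nu\alpha=-\ell(\nu;q)$ and $\mathbb E_\nu\bar\alpha=-\ell(\nu;\bar q)$. Since $v(y;\bar q)=\Phi(\bar q)$, we have $\ell(y;q)=\Phi(q)-\Phi(\bar q)-\langle y,q-\bar q\rangle$. Therefore
$$x=\ell(y;q)+\alpha-\bar\alpha,$$
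which proves (6).

Put $K=2B_Q$. We claim that
$$\mathbb E_\nu\min(\alpha^2,K^2)\le(K+2\eta^{-1})\,\ell(\nu;q)=2\kappa\,\ell(\nu;q).\tag{8}$$
If $\eta=\infty$, then $\alpha\le0$, and (8) follows from $\min(\alpha^2,K^2)\le K|\alpha|$.

If $\eta<\infty$, then $z=\eta\alpha=\log(\mathrm{QR}(q)/\nu)$ satisfies $\mathbb E_\nu e^z\le1$. Using (4) and the fact that $z^2/(2+|z|)$ increases with $|z|$,
$$\eta\,\ell(\nu;q)=-\mathbb E_\nu z\ge\mathbb E_\nu\psi(z)\ge\frac{\mathbb E_\nu\min(z^2,\eta^2K^2)}{2+\eta K}.$$
This proves (8). The same bound holds for $\bar\alpha$ with $\ell(\nu;\bar q)$.

Since $|x|\le K$,
$$x^2\le3\big[\min(\ell(y;q)^2,K^2)+\min(\alpha^2,K^2)+\min(\bar\alpha^2,K^2)\big].$$
The first minimum is at most $2\kappa\,\ell(y;q)$. Hence $\mathbb E_\nu x^2\le6\kappa[\ell(y;q)+\ell(\nu;q)+\ell(\nu;\bar q)]$, and (6) gives (7). ∎

In a linear game, the same proof applies with densities relative to $\mu_0$, provided $\mathrm{KL}(\nu\|\mu_0)<\infty$. If this fails for some $\nu_t$, then $N_T=\infty$ and Theorem 6.1 is trivial.

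### B.2 Proof of Theorem 6.1

Choose $k$ with $\epsilon/2<2^{-k}\le\epsilon$. Write $\gamma=\gamma_k$, and let $L$ be the logarithm in the theorem. Let $f$ be a $\zeta$-accurate candidate.

Let $\mathbb E_t$ denote expectation given the history before episode $t$ and the announcement $(\pi_t,y_t)$. Abbreviate
$$Q_{t,h}=Q_h^{\pi_t,y_t}(s_{t,h},\cdot),\qquad Q_{t,h}^*=Q_h^{\pi_t,*}(s_{t,h},\cdot),\qquad y_{t,h}=y_{t,h}(\cdot|s_{t,h}).$$
Let $x_{t,h}$ be the score in line 6 of Algorithm 1, computed with the true $Q_h^{\pi_t,y_t}$ in place of $Q_h^f$. Define
$$X^h=\sum_t\mathbb E_tx_{t,h},\qquad U^h=\sum_t\mathbb E_t\ell(\nu_{t,h};Q_{t,h}),\qquad N^h=\sum_t\mathbb E_t\ell(\nu_{t,h};Q_{t,h}^*),$$
$$D^h=\sum_t\mathbb E_t\big(V_h^{\pi_t,*}-V_h^{\pi_t,y_t}\big)(s_{t,h}).$$
All expectations are along the follower's actual trajectory. We have $D^1=G_T$, $D^{H+1}=0$ and, by (1), $\sum_hN^h=N_T$.

**Step 1: The weights bound the scores.** Every score has absolute value at most $2B_Q$, so all multipliers in line 6 lie in $[1/2,3/2]$. By the definition of $\bar Q_h$, we have $\sum_{g,j}w_h(g,j)\gamma_jx_h^g=0$ for every observed pair $(s_h,b_h)$. The weights at step $h$ therefore remain positive and always sum to one. In particular,
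$$\prod_{t\le T}(1+\gamma x_{t,h}^f)\le|\mathcal F|(k+1)(k+2)\le|\mathcal F|\log_2^2(8/\epsilon).$$
The product
$$\prod_{t\le T}\frac{(1+\gamma x_{t,h}^f)^{-1}}{\mathbb E_t(1+\gamma x_{t,h}^f)^{-1}}$$
is a positive martingale with mean one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $H/\delta$ for every $h$. We work on this event, where
$$-\sum_t\log\mathbb E_t(1+\gamma x_{t,h}^f)^{-1}\le L .$$
Using $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, and $-\log a\ge1-a$, we obtain
$$\sum_t\mathbb E_t\big[\gamma x_{t,h}^f-2\gamma^2(x_{t,h}^f)^2\big]\le L .$$
The function $Q_h^f$ in Algorithm 1 is the evaluation of $y_t$ in model $f$. Hence $|x_{t,h}^f-x_{t,h}|\le2\zeta$ and $(x_{t,h}^f)^2\le x_{t,h}^2+8B_Q\zeta$. Since $16\gamma B_Q\le1$,
$$X^h-2\gamma\sum_t\mathbb E_tx_{t,h}^2\le L/\gamma+3\zeta T .$$

**Step 2: Self-bounding.** Apply (7) conditionally on the history up to $s_{t,h}$. With $\lambda=12\gamma\kappa=2^{-k}/(8H)$, this gives
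$$(1-\lambda)X^h\le2\lambda U^h+L/\gamma+3\zeta T .$$
The right side is nonnegative and $\lambda\le1/2$. Therefore
$$X^h\le\frac{\epsilon}{2H}U^h+c,\qquad c:=\frac{384H\kappa L}{\epsilon}+6\zeta T .\tag{9}$$

**Step 3: A backward recursion.** The Bellman equations give
$$\sum_t\mathbb E_t\langle\nu_{t,h},Q_{t,h}^*-Q_{t,h}\rangle=D^{h+1}.$$
Drop the indices $t,h$. Since $Q\le Q^*$, we have $\ell(\nu;Q)\le\ell(\nu;Q^*)+\langle\nu,Q^*-Q\rangle$. Summing gives
$$U^h\le N^h+D^{h+1}.\tag{10}$$
We also have the identity
$$\Phi(Q^*)-v(y;Q)=\ell(\nu;Q^*)+\langle\nu,Q^*-Q\rangle+\big[\ell(y;Q)-\ell(\nu;Q)\big].$$
The left side is $(V_h^{\pi_t,*}-V_h^{\pi_t,y_t})(s_{t,h})$. By (6), the bracket is at most $\mathbb E_\nu x$. Hence $D^h\le N^h+D^{h+1}+X^h$. Combining this with (9) and (10),
$$D^h\le\Big(1+\frac\epsilon{2H}\Big)(N^h+D^{h+1})+c .$$
Unrolling the recursion yields
$$G_T=D^1\le e^{\epsilon/2}(N_T+Hc)\le(1+\epsilon)N_T+2Hc .\qquad∎$$

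*Proof of Corollary 6.2.* Take $\epsilon=\rho/2$, substitute $N_T\le(1-\rho)G_T$, and use $(1+\rho/2)(1-\rho)\le1-\rho/2$. ∎

## C Proofs of Theorem 6.3 and Corollary 6.4

**Part (a).** Define
$$z_t=\sum_{h=1}^H\log\frac{\nu_{t,h}(b_{t,h})}{\mu_h^{\pi_t}(b_{t,h}|s_{t,h})}.$$
The laws $\mathbb P$ and $\mathbb P^\circ$ differ only in the follower's action probabilities, and $\mu^{\pi_t}$ has full support. Hence $d\mathbb P/d\mathbb P^\circ=\exp(\sum_tz_t)$.

By (1), $\mathbb E_tz_t=\eta\,\mathrm{Gap}(\nu_t|\pi_t)$. Moreover $\mathbb E_te^{-z_t}\le1$, so $\mathbb E_t\psi(-z_t)\le\mathbb E_tz_t$.

Every probability of a quantal response is at least $e^{-\eta B_Q}/|\mathcal B|$. Consequently,
$$z_t\le M:=H(\eta B_Q+\log|\mathcal B|)=H^2(\eta+\log|\mathcal B|).$$
Put $c=M+2$. For every $z\le M$, the inequalities (4) give $\psi(z/c)\le z^2/c^2\le\psi(-z)/c$. It follows that
$$\mathbb E_te^{z_t/c}\le1+\frac{2\,\mathbb E_tz_t}{c}\le\exp\Big(\frac{2\,\mathbb E_tz_t}{c}\Big).$$
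Thus $\exp\big(\sum_t(z_t-2\mathbb E_tz_t)/c\big)$ has expectation at most one. With probability at least $1-\delta$,
$$\sum_tz_t\le2\eta N_T+c\log(1/\delta).$$
Let $\mathcal W$ be the intersection of this event with that of Corollary 6.2. On $\mathcal W$, we have $N_T\le G_T\le\Gamma(\delta)$, so $d\mathbb P/d\mathbb P^\circ\le e^\Lambda$. Integrating over $E\cap\mathcal W$ proves (a).

**Part (b).** Algorithm 1 does not depend on $\delta$, and $\Gamma(\delta)$ is affine in $\log(1/\delta)$. Integrating the tail bound of Corollary 6.2 gives $\mathbb EN_T\le\mathbb EG_T\le\Gamma(1/e)$.

Condition on the view of $\mathsf A$ before a block. This determines the block's commitment $\pi$. The forwarded trajectory is drawn from a mixture of the laws $\mathbb P^{\pi,\nu_t}$, where $t$ is uniform in the block. By convexity of KL and (1), its divergence from $\mathbb P^{\pi,\mu^\pi}$ is at most the conditional expectation of
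$$\frac\eta m\sum_{t\text{ in the block}}\mathrm{Gap}(\nu_t|\pi).$$
By the chain rule, the divergence between the two laws of the whole view is at most $\eta\,\mathbb EN_T/m$. Pinsker's inequality proves (b). ∎

*Proof of Corollary 6.4.* Let $E$ be the event $\mathrm{Reg}^{\rm com}>R(T,\Lambda+\log(1/\delta))$. Then $\mathbb P^\circ(E)\le\delta e^{-\Lambda}$, so $\mathbb P(E\cap\mathcal W)\le\delta$. Apply (2) on $\mathcal W\setminus E$. ∎

## D Proof of Theorem 6.5

We use the following form of the elliptical potential argument.

**Lemma D.1.** *Suppose that $\Sigma_t\succeq0$, $\mathrm{Tr}\,\Sigma_t\le1$, $\|\Delta_t\|_2\le2W$, $\|\Delta_t\|_{\Sigma_t}^2\le1$ and $\sum_{i<t}\|\Delta_t\|_{\Sigma_i}^2\le\beta_0$ for all $t\le T$. Then*
$$\sum_{t\le T}\|\Delta_t\|_{\Sigma_t}^2\le(\beta_0+5)\,d\log(1+TW^2).$$

*Proof.* Let $S_t=W^{-2}I+\sum_{i\le t}\Sigma_i$. Then $\|\Delta_t\|_{S_t}^2\le\beta_0+5$, and $\|\Delta_t\|_{\Sigma_t}^2\le\|\Delta_t\|_{S_t}^2\mathrm{Tr}(S_t^{-1}\Sigma_t)$. By concavity of $\log\det$, the trace is at most $\log\det S_t-\log\det S_{t-1}$. Sum over $t$. ∎

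**Confidence sets.** The net is $1/T$-accurate. By Corollary 6.2, with probability at least $1-\delta$,
$$\eta G_T\le\beta=O\big((1+\eta)d\iota/\rho^2\big).$$
On this event, (1) gives $\theta^*\in\mathcal C_t$ for all $t\le T$, and (2) gives the bounds on $\mathrm{Reg}^{\rm ICV}$ and $\mathrm{Reg}^{\rm QR}$.

We also use Theorem 2 of Abbasi-Yadkori et al. (2011). For adaptively chosen features of norm at most one, conditionally $1$-sub-Gaussian noise and $\|\vartheta^*\|_2\le W$, it gives $\|\widehat\vartheta_t-\vartheta^*\|_{A_t}^2\le\beta'$ for all $t\le T$, with probability at least $1-\delta$. We work on both events.

**The follower's response.** Let $\Sigma_t$ be the covariance of $\mathbb E_{a\sim\pi_t}\phi(a,b)$ under $b\sim\mu_0$. The set $\Theta$ is convex, and every $\mu_\theta^\pi$ with $\theta\in\Theta$ has density in $[e^{-\eta},e^\eta]$. Hence (5) gives, for $\theta,\theta'\in\Theta$,
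$$\tfrac12\eta^2e^{-\eta}\|\theta-\theta'\|_{\Sigma_t}^2\le\mathrm{KL}(\mu_\theta^{\pi_t}\|\mu_{\theta'}^{\pi_t})\le\tfrac12\eta^2e^{\eta}\|\theta-\theta'\|_{\Sigma_t}^2 .\tag{11}$$
Each recommendation has the form $y_i=\mu_{\bar\theta_i}^{\pi_i}$, where $\bar\theta_i\in\Theta$ is an average of net points. Both $\theta_t$ and $\theta^*$ lie in $\mathcal C_t$. Comparing each with $\bar\theta_i$ through (11) gives
$$\sum_{i<t}\|\theta_t-\theta^*\|_{\Sigma_i}^2\le8e^\eta\beta/\eta^2 .$$
Lemma D.1, the upper bound in (11), Pinsker's inequality and Cauchy–Schwarz now yield
$$\sum_t\mathrm{TV}(\mu_{\theta_t}^{\pi_t},\mu^{\pi_t})\le C_\eta\, d\iota\sqrt T/\rho .\tag{12}$$

**The leader's reward.** Apply Lemma D.1 with $\Sigma_t=\phi_t\phi_t^\top$, $\Delta_t=\vartheta_t-\vartheta^*$ and $\beta_0=4\beta'$. By Cauchy–Schwarz and the Azuma–Hoeffding inequality, outside a further event of probability $\delta$,
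$$\sum_t\mathbb E_t|\langle\phi_t,\vartheta_t-\vartheta^*\rangle|=O(d\iota\sqrt T).\tag{13}$$

**Absolute regret.** By optimism in (3), $J^*\le\mathbb E_{\pi_t\otimes\mu_{\theta_t}^{\pi_t}}\langle\phi,\vartheta_t\rangle+1/T$. Since $\langle\phi,\vartheta_t\rangle\in[0,1]$,
$$J^*-J(\pi_t,\nu_t)\le\frac1T+\mathrm{TV}(\mu_{\theta_t}^{\pi_t},\mu^{\pi_t})+\mathrm{TV}(\mu^{\pi_t},\nu_t)+\mathbb E_t|\langle\phi_t,\vartheta_t-\vartheta^*\rangle| .$$
In the other direction, $J(\pi_t,\nu_t)-J^*\le\mathrm{TV}(\mu^{\pi_t},\nu_t)$. So the right side of the display also bounds the absolute value. Sum over $t$, using (12), (13) and $\sum_t\mathrm{TV}(\mu^{\pi_t},\nu_t)\le\sqrt{T\beta/2}$. ∎

## E Proof of Theorem 6.6

### E.1 Parts (i) and (ii)

Both parts use Assouad's method. Let $\mathcal B=\{0,1\}$, and identify a distribution with its mass on action $1$. Let $\sigma(z)=1/(1+e^{-z})$. On $[-\frac12,\frac12]$, we have $\sigma\in[\frac14,\frac34]$ and $\sigma'\in[\frac15,\frac14]$. All logits below lie in this interval.

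At each state, the follower plays
$$\nu=(1-\rho)\,\mathrm{clip}(y)+\rho\mu,$$
where $\mathrm{clip}$ is the projection onto $[\frac14,\frac34]$. The point $\mathrm{clip}(y)$ lies between $y$ and $\mu$. By convexity, $\mathrm{KL}(\nu\|\mu)\le(1-\rho)\mathrm{KL}(y\|\mu)$, so the follower is $\rho$-improving. Also $|\nu-\mu|\le|y-\mu|$.

If the logit of $\mu$ changes by at most $2\Delta$, then $\nu$ changes by at most $\rho\Delta/2$. The KL divergence between the two responses is then at most
$$\tfrac{16}3(\rho\Delta/2)^2=\tfrac43\rho^2\Delta^2 .\tag{14}$$
We also use the following inequality for laws $\mathbb P_+,\mathbb P_-$ and nonnegative variables $Z_+,Z_-$:
$$\mathbb E_+Z_++\mathbb E_-Z_-\ge\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\inf(Z_++Z_-).\tag{15}$$

**Part (i).** The leader has one action and zero reward, and the initial state is uniform on $[k]$. Set $r(s,b)=\frac12+b\theta_s$, where $\theta\in\{\pm\Delta\}^k$ and $\Delta^2=k/(4\rho^2T)\le\frac14$.

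Flipping $\theta_s$ matters only in episodes that start at $s$. By (14), the KL divergence between the two interaction laws is at most $\frac43T\rho^2\Delta^2/k=\frac13$. Their total variation distance is therefore below $\frac12$.

The two quantal responses $\mu_\pm$ at $s$ differ by at least $2\Delta/5$. For every $y$, Pinsker's inequality gives
$$\mathrm{KL}(y\|\mu_+)+\mathrm{KL}(y\|\mu_-)\ge(\mu_+-\mu_-)^2\ge4\Delta^2/25 .$$
Apply (15), and average over $s$ and a uniformly random $\theta$. Each episode has expected gap at least $\Delta^2/25$. Hence $\mathbb EG_T\ge T\Delta^2/25=k/(100\rho^2)$.

**Part (ii).** Let $k=d-2$ and $\mathcal A=\{\pm1\}^k$, and let $\mu_0$ be uniform. Set $u(a,b)=b$ and $r(a,b)=\frac12+b\langle a,\theta\rangle$, where $\theta\in\{\pm\Delta\}^k$ and $\Delta=1/(2\rho\sqrt T)$. Then $k\Delta\le\frac12$. This is a linear game with $\phi=(1,b,ba/\sqrt k)/\sqrt3$ and $W=2$.

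A commitment $\pi$ with mean $\bar a$ has $J(\pi,\mu^\pi)=\sigma(\langle\bar a,\theta\rangle)$. Therefore
$$J^*-J(\pi,\mu^\pi)\ge\frac15\sum_{j=1}^k(\Delta-\bar a_j\theta_j).$$
By (14), flipping one coordinate changes the interaction law by at most $\frac43T\rho^2\Delta^2=\frac13$ in KL divergence. The two corresponding values of $\Delta-\bar a_j\theta_j$ are nonnegative and sum to $2\Delta$. By (15), each summand has expectation at least $\Delta/2$ under a uniformly random $\theta$. Thus
$$\mathbb E\,\mathrm{Reg}^{\rm com}\ge kT\Delta/10=k\sqrt T/(20\rho).$$
Finally, $|\nu-\mu|\le|y-\mu|$ gives $\mathrm{Reg}^{\rm com}\le\mathrm{Reg}^{\rm abs}+\mathrm{Reg}^{\rm QR}$.

### E.2 Part (iii)

**The games.** Take $4T$ words of a Hadamard code of some length $n$, so that any two differ in half their coordinates. Let $S=64T$ and $\mathcal B=\{0,1\}$. The leader has one action and zero reward. A game is indexed by a codeword $c$ and a vector $\xi\in\{0,1\}^S$.

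The first state $s$ is uniform on $[S]$, and the first reward is zero. Action $\xi_s$ leads to a *safe* state, where the follower's reward is $\mathbf 1\{b=0\}$. The other action leads to a uniformly random *test* state $i\in[n]$, where his reward is $\mathbf 1\{b=c_i\}$.

All second-step states have the same optimal value. The quantal response is therefore uniform at the first step, and it depends only on $c$.

**The follower.** Let $\nu^{\rm safe}$ choose $\xi_s$ and then play the quantal response at the safe state. Its gap is $(\log2)/30<1/40$. The follower plays $\nu^{\rm safe}$ when the recommendation has gap at least $1/20$, and plays the quantal response otherwise. He is thus $\frac12$-improving.

**Most recommendations are poor.** Let $e_c(y)$ be the average over test states of the one-step loss $\ell$ of $y$ under codeword $c$. At a coordinate where two codewords differ, the two losses sum to at least $1-(2\log2)/30>0.95$. Hence, for each $y$, at most one codeword has $e_c(y)<1/5$.

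Let $p(y)$ be the probability that $y$ reaches a test state. By (1), the gap of $y$ is at least $p(y)e_c(y)$.

Draw $(c,\xi)$ uniformly, and consider an auxiliary interaction in which the follower always plays $\nu^{\rm safe}$. This interaction is independent of $c$. So the probability that $e_c(y_t)<1/5$ for some $t\le T$ is at most $T/(4T)=1/4$.

Before episode $t$, at most $T$ coordinates of $\xi$ have been revealed, and the others are independent and uniform. Given the history, $p(y_t)$ has mean at least $(S-T)/(2S)\ge3/8$ and variance at most $1/(4S)$. By Chebyshev's inequality and a union bound, the probability that $p(y_t)<1/4$ for some $t\le T$ is at most $16T/S=1/4$.

With probability at least $1/2$, every recommendation in the auxiliary interaction therefore has gap at least $1/20$. On this event, the actual and auxiliary interactions coincide under the natural coupling. Hence $\mathbb EG_T\ge T/40$ on average over the class, and so in some game.

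**The exact follower.** An exact follower reaches a uniformly random test state with probability $1/2$, where he plays $c_i$ with probability at least $1-e^{-30}$. By Hoeffding's inequality and a union bound, after $O(\log T)$ episodes the codeword that best agrees with his actions equals $c$ with probability at least $1-1/T$. The leader then recommends its quantal response. Each episode has gap at most $3$, so $\mathbb EG_T=O(\log T)$. ∎
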